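# On the limits of learning from successful counterexamples

Claude

*Autonomous unpublished manuscript*

**Abstract:** Tani showed that a disjunction of exactly k monotone terms in n variables can be learned with O(nk) queries, even if no equivalence query may be answered *yes*. We study what happens when the disjunction is replaced by a sum over a field. A deterministic learner then needs Θ(nk + k³) queries for 4 ≤ k ≤ n, and Θ(nk²) queries for k = Θ(nᵗ), where t is a fixed positive integer. If the number of terms is known only to within a constant Δ, then O(k²nᵈ) queries suffice, where d = ⌊log₂(Δ+2)⌋. Neither exponent can be lowered.

Tani also asked whether polynomial time learnability in this model coincides with polynomial time detectability. We show that neither implies the other unless TFNP = FP. Monotone DNF formulas with a known number of satisfying assignments are detectable, but they are learnable if and only if P = PP. Among classes whose concepts and promises can be evaluated efficiently, learnability always implies detectability if and only if TFNP = FP.

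## 1 Introduction

An equivalence query supplies a counterexample when the hypothesis is wrong, and says *yes* when it is right. Tani [15] asked when a learner can do without the second service. He introduced *successful counterexample queries* (SCEX), which may be asked only about wrong hypotheses. He showed that membership queries and SCEX suffice to learn monotone DNF formulas with a known number of terms, and finite automata with a known number of states. Both classes are also *detectable*: given a representation, one can check by membership queries whether a black box from the class agrees with it. He left open whether the two properties always coincide in polynomial time.

In this paper we ask how far his results on monotone DNF extend. We change in turn the top gate, the precision of the promise, and the quantity that is promised.

First we replace OR by addition in a field, so that the concepts are sparse polynomials on {0,1}ⁿ. Schapire and Sellie [13] learn these with O(nk) equivalence queries and O(nk³) membership queries. We show that knowing k again makes the answer *yes* unnecessary, but that the bound O(nk) fails. For k = n the optimal number of queries is Θ(n³), even with arbitrary hypotheses and unlimited time. Over a fixed finite field, the halving algorithm [2] needs only O(n²) queries once *yes* is allowed.

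Next we promise only that the number of terms lies between k and k + Δ. For monotone DNF, Δ = 1 already forces exponentially many queries, by an example of Angluin [2]. For automata, the cost of detection is exponential in the number of extra states [18]. For polynomials, the classical zero tests [5, 12], applied to the difference of two candidates, use O(n^⌊log₂(2k+Δ)⌋) points. We show that the exponent of n need not depend on k. At the price of a factor k², it is exactly ⌊log₂(Δ+2)⌋. The proof uses the Kneser theorem for products of codes, due to Mirandola and Zémor [10].

Finally we promise the number of satisfying assignments in place of the number of terms. Monotone DNF stays detectable, but it can no longer be learned in polynomial time unless P = PP. Under this assumption the answer to Tani's question is negative. We also identify the assumption under which the opposite implication fails.

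The number of queries needed for detection is the teaching dimension of Goldman and Kearns [6]. Balbach [3] studied teaching a learner that prefers small hypotheses. Lee, Servedio and Wan [8] bounded the average teaching dimension of sparse polynomials, while our bounds are for the worst case. For Δ = 0, the idea behind the upper bound O(nk²) is known. It appears in the learning of multiplicity automata [4] and in the decoding of Reed–Muller codes [1]. To our knowledge the matching lower bounds, the exponent for Δ > 0, and the two separations are new.

## 2 Preliminaries

### 2.1 Representation classes

A *concept* is a function on {0,1}ⁿ, with values in {0,1} or in a field. A *representation class* consists of

- a set R of representations,
- a map Φ from R to concepts, and
- subsets R_π of R, indexed by strings π called *promises*.

A promise always specifies n. For example, Tani's ktMDNF arises when R is the set of monotone DNF formulas and π gives n and the number of prime implicants.

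Hypotheses are taken from R and need not satisfy the promise. This follows the algorithms of [15], which submit smaller formulas and automata than the target and work uniformly in the promised size. We treat any information about the length of the target as part of the promise, so that learners and detectors rely on the same information.

### 2.2 Learnability and detectability

All algorithms are deterministic, and field operations have unit cost. A membership query returns the value of the target at a point. An SCEX query on a hypothesis returns an arbitrary point where it differs from the target, and *fails* if there is none.

**Definition.** A *learner* receives π and has both oracles for an unknown Φ(r) with r ∈ R_π. It must output a representation of Φ(r), and none of its queries may fail. A *detector* receives π and r ∈ R_π, and has a membership oracle for an unknown Φ(r′) with r′ ∈ R_π. It must decide whether Φ(r′) = Φ(r). In both cases, polynomial time means polynomial in n + |π| + |r|.

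The *points of a run* are its membership queries and its counterexamples.

**Lemma 2.1** *Run a learner, or a detector with input r, on the target f = Φ(r). Then no other concept satisfying the promise agrees with f on all points of the run.*

**Proof.** Every answer in the run would also be legal for such a concept, and the output would be wrong for it. □

We use this lemma in two ways. First, if N concepts satisfying the promise differ from f on pairwise disjoint nonempty sets, then learning and detection both need N queries. Second, if a run of a learner on Φ(r) can be computed from π and r, then querying its points gives a detector. The latter is Tani's method for automata.

## 3 Learning sums of monotone terms

### 3.1 The classes kPOLY and (k,Δ)POLY

Let 𝔽 be any field. We identify an assignment with the set Z ⊆ [n] of variables that it sets to 0. We identify a monotone term with the set a ⊆ [n] of variables that it *omits*. The term is then the function m_a(Z) = [Z ⊆ a], where the bracket is 1 if the condition holds and 0 otherwise.

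The inclusion matrix is unitriangular. So every function f has a unique expression f = Σ_{a∈S} c_a m_a with all c_a ≠ 0. We call S the *support* of f.

In the class kPOLY the promise is |S| = k. In (k,Δ)POLY it is k ≤ |S| ≤ k + Δ. We always assume k ≥ 1.

**Theorem 3.1** *kPOLY can be learned, and detected, in polynomial time with O(nk + k² min(n,k)) queries. For both tasks this is optimal up to a constant factor when 4 ≤ k ≤ n, and when k = Θ(nᵗ) for a fixed integer t ≥ 1.*

**Theorem 3.2** *Fix Δ ≥ 0 and let d = ⌊log₂(Δ+2)⌋. Then (k,Δ)POLY can be learned, and detected, in polynomial time with O(k²nᵈ) queries. Both tasks need Ω(nᵈ) queries for every k ≤ 2ⁿ⁻¹, and Ω(nk²) queries when k = Θ(nᵗ) for a fixed integer t ≥ 1.*

Taking k constant, or t large, shows that no bound O(kᶜ n^(d−ε)) or O(k^(2−ε) nᶜ) holds, for any constants c and ε > 0.

### 3.2 Lower bounds

The bounds of this subsection allow arbitrary hypotheses and unlimited time. We write C(N,j) for the binomial coefficient and C(N,≤t) for Σ_{j≤t} C(N,j).

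**Proposition 3.3** *Learning and detection each need at least*

1. *C(N, 2t+1) queries for kPOLY, if N < n and C(N,≤t) ≤ k ≤ 2ⁿ⁻¹;*
2. *⌊k/2⌋(n−k) queries for kPOLY, if k ≤ n;*
3. *C(n−1, d) queries for (k,Δ)POLY, if k ≤ 2ⁿ⁻¹.*

**Proof.** Put δ_Z = Σ_{a⊆Z} (−1)^|a| m_a. Its value at W is Σ_{W⊆a⊆Z} (−1)^|a|, which is nonzero exactly when W = Z.

(1) Start with the sum of (−1)^|a| m_a over all a ⊆ [N] with |a| ≤ t. Add terms m_a with n ∈ a until there are k terms, and call the result f.

Let Z ⊆ [N] have 2t+1 elements. Exactly half of its subsets have at most t elements. So subtracting δ_Z from f cancels as many terms as it creates. Thus f − δ_Z has exactly k terms and differs from f only at Z. Apply Lemma 2.1.

(2) Let f = Σ_{j=1}^k (−1)ʲ m_{{j}}. For j ≤ k/2 and i > k, replace the sets {2j−1} and {2j} in the support by {2j−1,i} and {2j,i}, keeping the coefficients. The two changes cancel at {i}. So the new polynomial differs from f exactly at {2j−1,i} and {2j,i}. These pairs of points are disjoint for different (j,i).

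(3) Let f be m_∅ plus k−1 terms m_a with n ∈ a. If Z ⊆ [n−1] has d elements, then f − δ_Z has k + 2ᵈ − 2 terms. This number lies between k and k + Δ, and f − δ_Z differs from f only at Z. □

For 4 ≤ k ≤ n, part (1) with t = 1 and N = k−1 gives Ω(k³). Part (2) gives Ω(nk) when k ≤ n/2, and otherwise nk = O(k³).

For k = Θ(nᵗ) we can take N = Θ(n) in part (1), which gives Ω(n^(2t+1)) = Ω(nk²). This also holds under the weaker promise of (k,Δ)POLY. Together with part (3), this proves all the lower bounds in Theorems 3.1 and 3.2.

### 3.3 kPOLY is learnable from SCEX

The algorithm adapts the Hankel matrix method of [4], with the binary search of [11]. Two changes are needed. Every hypothesis must be known to be wrong, and for k < n we cannot afford a separate table for each variable.

Let f be the target. Since f(U∪W) = Σ_a c_a [U⊆a][W⊆a], the matrix (f(U∪W))_{U,W} has rank at most k. The learner keeps sets X₁,…,X_r and Y₁,…,Y_r such that the matrix D = (f(X_i∪Y_j))_{i,j} is nonsingular. Define a row vector and a column vector by

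ρ(U) = (f(U∪Y_j))_j D⁻¹,  κ(W) = (f(X_i∪W))_i.

Call (U,W) a *defect* if f(U∪W) ≠ ρ(U)κ(W). The difference of the two sides is a Schur complement. So appending a defect as (X_{r+1}, Y_{r+1}) keeps D nonsingular. In particular, no defect exists when r = k.

For l ∈ [n], define an r × r matrix M_l by one of two rules. We use rule A if k ≥ n and rule B otherwise.

- **Rule A.** Row i of M_l is ρ(X_i∪{l}).
- **Rule B.** Row i of M_l is Σ_j ρ({l})_j ρ(X_i∪X_j).

For a word w = l₁…l_p over [n], let set(w) be its set of letters, and put

G(w) = ρ(∅) M_{l₁} ⋯ M_{l_p} κ(∅).

When r = 0, G is zero.

**Lemma 3.4** *Given a word w of length p with G(w) ≠ f(set(w)), one can find a defect with O((r+1) log(p+2)) further membership queries.*

**Proof.** Put W_q = {l_{q+1},…,l_p} and θ_q = ρ(∅) M_{l₁} ⋯ M_{l_q} κ(W_q). If θ₀ ≠ f(set(w)), then (∅, set(w)) is a defect.

Otherwise θ₀ ≠ θ_p, and binary search finds q with θ_{q−1} ≠ θ_q. Write l = l_q and W = W_q. Then κ(W∪{l}) and M_l κ(W) differ in some coordinate i. Under rule A, this says that (X_i∪{l}, W) is a defect.

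Under rule B, test the pair ({l}, X_i∪W) and the r pairs (X_i∪X_j, W). This takes O(r) queries. If none were a defect, we would have

f(X_i∪{l}∪W) = Σ_j ρ({l})_j f(X_j∪X_i∪W) = Σ_j ρ({l})_j ρ(X_i∪X_j) κ(W) = (M_l κ(W))_i,

contrary to the choice of i. □

**Lemma 3.5** *In polynomial time and without queries, one can find either*

- *two words of length O(r) with the same set of letters and different values of G, or*
- *a polynomial g with at most r terms such that G(w) = g(set(w)) for all w.*

**Proof.** Minimize the linear representation of G by the usual Gaussian elimination [14]. This gives G(w) = αN_wβ in some dimension r′ ≤ r, where N_w is the product of matrices N_l along w. It also gives r′ words u and r′ words v, all shorter than r, such that the vectors αN_u form a basis and so do the vectors N_vβ.

If N_lN_j ≠ N_jN_l, then G(uljv) ≠ G(ujlv) for some such u and v. If N_l² ≠ N_l, then likewise G(ullv) ≠ G(ulv).

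Otherwise the N_l are commuting idempotents. After a change of basis they are all diagonal, with entries 0 and 1. Then g = Σ_i α_iβ_i m_{a_i} works, where a_i = {l : (N_l)_{ii} = 1}. □

```
r := 0;
Repeat
    compute ρ(∅), κ(∅), M_1, ..., M_n by membership queries;
    apply Lemma 3.5;
    If it returns two words then
        by one membership query, choose one of them, w,
            with G(w) ≠ f(set(w))
    else   % it returns a polynomial g %
        If r = k then halt and output g;
        w := a list of the elements of SCEX(g);
    find a defect from w by Lemma 3.4 and append it;
    r := r + 1
```
Figure 1: The algorithm for learning kPOLY

**Proof of Theorem 3.1.** Consider the algorithm of Figure 1. Every hypothesis has at most r < k terms, so no query fails. When r = k there is no defect. Lemma 3.4 then shows that G(w) = f(set(w)) for all w, so the algorithm outputs f.

The lists only grow, so earlier answers can be reused. Besides f(X_i), f(Y_j) and D, rule A needs the values f(X_i∪{l}∪Y_j). This makes O(nk²) queries in all. Rule B needs f({l}∪Y_s) and f(X_i∪X_j∪Y_s) instead, which makes O(nk + k³).

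There are at most k SCEX queries, and finding the defects costs O(k² log(n+k)). This is within both bounds, because k ≤ 2ⁿ and nk + k³ ≥ 2k²√n.

For detection, simulate the learner on the given f and use Lemma 2.1. Counterexamples are easy to supply, since f − g is nonzero at every maximal member of its support. □

### 3.4 A test set for (k,Δ)POLY

Let f have support S with |S| = k. Form a family 𝒱 from S by replacing one minimal member a₀ with ∅. The matrix ([Z⊆a])_{Z∈𝒱, a∈S} is nonsingular. Indeed, the column a₀ is nonzero only in the row ∅, and deleting this row and column leaves a unitriangular matrix. Put

T_d(f) = {A∪B∪E : A, B ∈ 𝒱, E ⊆ [n], |E| ≤ d}.

This set has at most C(k+1,2)·C(n,≤d) members.

**Theorem 3.6** *If g ≠ f agrees with f on T_d(f), then g has at least k + 2^(d+1) − 2 terms.*

We need some notation and two facts. For a family H of subsets of [n], define χ_Z ∈ 𝔽^H by χ_Z(a) = [Z⊆a]. With coordinatewise multiplication, χ_Z χ_W = χ_{Z∪W}. Let P_d(H) be the span of the χ_Z with |Z| ≤ d. For subspaces U and V of 𝔽^H, let UV be the span of all products uv, and let St(U) = {x : xU ⊆ U}.

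**Lemma 3.7** (Mirandola and Zémor [10, Lemma 2.7 and Theorem 3.3]) *Over any field, St(U) is spanned by the indicator vectors of the blocks of a partition of H. If U and V are nonzero, then*

dim UV ≥ dim U + dim V − dim St(UV).

The second fact is a standard property of monomial bases.

**Lemma 3.8** *If P_d(H) ≠ 𝔽^H, then dim P_d(H) ≥ 2^(d+1) − 1.*

**Proof.** The vectors χ_Z span 𝔽^H. Take a smallest Z with χ_Z ∉ P_d(H). For l ∈ Z we have χ_{Z∖{l}} ∈ P_d(H). Multiplying by χ_{{l}} expresses χ_Z through sets of size at most d+1. Hence |Z| = d+1.

We claim that the χ_W with W ⊊ Z are independent. Given a dependence among them, take a maximal W with nonzero coefficient and multiply by χ_{Z∖W}. The term of W becomes χ_Z, and all other terms stay in P_d(H). This is a contradiction. □

**Proof of Theorem 3.6.** Write g − f = Σ_{a∈H} u_a m_a with all u_a ≠ 0. The bilinear form ⟨x,y⟩ = Σ_a u_a x_a y_a on 𝔽^H is nondegenerate.

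Let V be the span of the χ_Z with Z ∈ 𝒱, and let P = P_d(H). Both contain the all-one vector **1** = χ_∅. By the choice of 𝒱, we have dim V ≥ |H∩S|.

Since ⟨χ_A, χ_Bχ_E⟩ = (g−f)(A∪B∪E), the spaces V and VP are orthogonal. Therefore

dim V + dim VP ≤ |H|.  (1)

Let H₁,…,H_s be the partition given by St(VP), with indicator vectors e₁,…,e_s. Then VP is the direct sum of the spaces e_iVP = (e_iV)(e_iP). Inside 𝔽^{H_i}, each of these has a one-dimensional stabilizer, because a stabilizing vector extended by zeros stabilizes VP. Put ε_i = dim e_iP − 1. Lemma 3.7 gives

dim VP ≥ Σ_i (dim e_iV + ε_i) ≥ dim V + Σ_i ε_i.  (2)

The support of g contains both S∖H and H∖S. By (1) and (2), its size is at least

k + |H| − 2|H∩S| ≥ k + Σ_i ε_i.  (3)

Finally, e_iP = P_d(H_i) lies in VP, so it is orthogonal to **1**. No unit vector is orthogonal to **1**, so P_d(H_i) ≠ 𝔽^{H_i}. Lemma 3.8 gives ε_i ≥ 2^(d+1) − 2 for every i, and s ≥ 1. □

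**Proof of Theorem 3.2.** The choice of d gives 2^(d+1) − 2 > Δ. So a detector for f need only query T_d(f).

To learn, run Figure 1 with rule A, but treat the polynomial g as follows.

- If g has fewer than k terms, ask SCEX, which cannot fail.
- Otherwise query T_d(g). A disagreement is a counterexample. If there is none, output g.

The output is correct by Theorem 3.6, since the target has at most Δ more terms than g. The second case occurs only when k ≤ r ≤ k + Δ, hence at most Δ+1 times. The total is O(k²nᵈ) queries. □

Although each exponent is optimal, the product k²nᵈ is not always attained. For large k, a constant uncertainty costs only a constant factor.

**Proposition 3.9** *For fixed Δ, (k,Δ)POLY can be detected with O(nk² + n^Δ) queries.*

**Proof.** Query T₁(f) and all sets of size at most Δ. Suppose that some g ≠ f satisfying the promise passes. Use the proof of Theorem 3.6 with d = 1. By (3), Σ ε_i ≤ Δ.

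The space P₁(H_i) separates the members of H_i, and it has a basis consisting of **1** and ε_i further 0/1 vectors. So |H_i| ≤ 2^(ε_i). As each ε_i ≥ 2, it follows that |H| ≤ 2^Δ.

On the other hand, P_Δ(H) is orthogonal to **1**, so it is a proper subspace of 𝔽^H. Lemma 3.8 gives |H| ≥ 2^(Δ+1), a contradiction. □

## 4 Detectability and learnability

In this section we return to Boolean concepts and consider Tani's question.

### 4.1 A detectable class that is not learnable unless P = PP

For a formula ψ, let #ψ be its number of satisfying assignments. Let #MDNF be the class of monotone DNF formulas ψ with the promise (n, #ψ).

**Theorem 4.1** *#MDNF is polynomial time detectable, and it is polynomial time learnable from membership and equivalence queries. It is polynomial time learnable from membership queries and SCEX if and only if P = PP.*

The main difficulty is that a learner is guaranteed to work only when it is told the exact count. A reduction must therefore produce a monotone formula whose count is known exactly in one of the two cases. The first lemma does this.

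**Lemma 4.2** *From a 3-CNF formula Γ one can compute in polynomial time a monotone DNF φ, on s variables, and an integer N such that #φ ≤ N ≤ 2ˢ, and #φ = N if and only if Γ is unsatisfiable.*

**Proof.** Let Γ have m ≥ 1 clauses on variables x. Let γ_j(x) ∈ {0,1} be the value of clause j, and let ν_j(x) ≤ 3 be the number of its variables that are set to 1. Consider the following matrices, with rows and columns indexed by 0 and 1:

$$A=\begin{pmatrix}56&8\\56&8\end{pmatrix},\qquad B=\begin{pmatrix}1&-1\\-7&7\end{pmatrix}.$$

They satisfy AB = BA = 0, A² = 64A and B² = 8B. Put K_j(x) = A + γ_j(x)B. Then

(K₁(x) ⋯ K_m(x))₀₀ = 56·64^(m−1) + 8^(m−1) Π_j γ_j(x).  (4)

For bits b and b′, define the positive integer

F_j(b, b′, x) = 3^(4 + b′ − b − ν_j(x)) · K_j(x)_{b,b′}.

We check that F_j is nonincreasing in each of its at most five Boolean arguments. The entries of K_j lie in [49,57] in column 0, and in [7,15] in column 1.

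- Raising b, or a variable of the clause, divides the power of 3 by 3. It multiplies the matrix entry by at most 15/7.
- Raising b′ does not increase F_j, because 3·15 ≤ 49.

In particular, F_j ≤ 81·57 < 2¹³.

The variables of φ are x, bits b₁,…,b_{m−1}, and the bits of 13-bit numbers z₁,…,z_m. Fix b₀ = b_m = 0. Let φ say that

z_j ≥ F_j(b_{j−1}, b_j, x) for some j.

Each of these m conditions is a monotone function of at most 18 variables. So φ can be written as a monotone DNF with O(m) terms.

For given x and b, exactly Π_j F_j(b_{j−1}, b_j, x) choices of z falsify φ. In this product the exponents b_j − b_{j−1} sum to zero. Put w(x) = Π_j 3^(4−ν_j(x)). Summing over b and using (4), we find that the number of falsifying assignments is

56·64^(m−1) Σ_x w(x) + 8^(m−1) Σ_{x satisfies Γ} w(x).

The first summand is easy to compute, since Σ_x w(x) = 3^(4m) Π_i (1 + 3^(−d_i)), where d_i is the number of clauses involving x_i. Let N be 2ˢ minus the first summand. The second summand is nonnegative, and it is zero exactly when Γ is unsatisfiable. □

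**Lemma 4.3** *Suppose #MDNF is polynomial time learnable from membership queries and SCEX. Then there is a polynomial time procedure which, given a monotone DNF φ on s variables and 0 ≤ N ≤ 2ˢ, accepts if #φ = N and rejects if #φ < N.*

**Proof.** We hide the missing assignments by a device of Angluin [2]. Take 2L new variables, and let Λ = u₁v₁ ∨ … ∨ u_Lv_L. There are 2^L assignments a to (u,v) that set exactly one variable of each pair to 1. Let t_a be the conjunction of the variables that a sets to 1. Then t_a is true and Λ is false exactly when (u,v) = a. Fix one such assignment a₀, and put

ψ = Λ ∨ (t_{a₀} ∧ φ),  N* = (4^L − 3^L)·2ˢ + N.

Thus #ψ = N* − (N − #φ).

Let τ be the learner's time bound for a target of the length of ψ. It is polynomial in L + s + |φ|. So we can choose L, polynomially bounded, with 2^L − 1 > τ.

Run the learner with the promise (2L+s, N*), and answer its queries according to ψ. This takes polynomial time, because two inequivalent monotone DNF formulas differ at the least satisfying assignment of one of their terms. Reject if a query fails or the time τ runs out. Otherwise accept exactly when the output is equivalent to ψ.

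If #φ = N, the promise holds and we accept.

Now let e = N − #φ > 0, and suppose that we accept. The run has at most τ points, so some a ≠ a₀ is the (u,v)-part of none of them. Read the s variables of φ as a binary number y, and put

ψ_a = ψ ∨ (t_a ∧ [y ≥ 2ˢ − e]).

The comparison has a monotone DNF with at most s+1 terms. The formula ψ_a adds exactly e satisfying assignments to those of ψ, all with (u,v) = a. So ψ_a satisfies the promise, and our run is a legal run for the target ψ_a. Its output is wrong for that target, a contradiction. □

**Proof of Theorem 4.1.** To detect ψ, query the least satisfying assignment of each of its terms. If an answer is negative, the black box differs from ψ. If all are positive, then ψ implies the black box by monotonicity. The two have the same count, so they are equal.

Angluin's algorithm [2] learns monotone DNF from membership and equivalence queries, and each of its hypotheses implies the target. Such a hypothesis is correct exactly when its count is the promised one. If P = PP, counts can be computed in polynomial time, so the learner can stop before a query would fail.

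Conversely, suppose there is a polynomial time learner. Lemmas 4.2 and 4.3 decide unsatisfiability in polynomial time, so P = NP.

For any monotone DNF φ, the number #φ is the largest N ≤ 2ˢ that the procedure of Lemma 4.3 accepts. Since P = NP, binary search finds this N in polynomial time. Computing #φ is #P-hard under Turing reductions, by duality from Valiant's result on monotone 2-CNF [17]. Hence P = PP. □

The lower bound survives two changes to the model.

First, the learner may be told an upper bound on the length of the target. The formula ψ and all the ψ_a have a common polynomial length bound, which we supply and use to define τ.

Second, the learner may submit arbitrary circuits as hypotheses, while still outputting a monotone DNF. The procedure of Lemma 4.3 can then guess the counterexamples, so it becomes an NP procedure. This gives P^#P = P^NP, and the polynomial hierarchy collapses by Toda's theorem [16].

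### 4.2 Learnable classes need not be detectable unless TFNP = FP

A successful counterexample is a witness that is guaranteed to exist. This links the opposite implication to TFNP [9], the class of search problems in which every instance has a solution of polynomial length that can be checked in polynomial time. We write TFNP = FP for the statement that all these problems can be solved in polynomial time. It implies, for example, that factoring is easy. See [7] for equivalent statements.

Call a representation class *efficient* if both the condition r ∈ R_π and the value of Φ(r) at a point can be computed in polynomial time.

**Theorem 4.4** *The following are equivalent.*

1. *Every efficient class that is polynomial time learnable from membership queries and SCEX is polynomial time detectable.*
2. *TFNP = FP.*

**Proof.** Assume (2), and fix a polynomial time learner for an efficient class. Consider the problem of finding, given π and r, a complete legal run of the learner on Φ(r). If r ∉ R_π, we accept the empty string as a solution.

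A solution always exists and has polynomial length. It can be checked by simulating the learner and evaluating r and the hypotheses at the points of the run. So a run can be found in polynomial time, and Lemma 2.1 gives a detector.

Assume (1), and let Q(x,w) be a TFNP relation. By padding, we may assume that all solutions for x have the same length q(|x|), where q is a polynomial. The promise x allows two representations, (x,0) and (x,1). The concept of (x,b), on q(|x|)+1 variables, is the set

{(w,b) : Q(x,w)}.

We also put the empty concept on each number of variables into R. This class is efficient.

The learner submits the empty concept. The query succeeds because Q is total, and the last bit of the counterexample identifies the target. So by (1) there is a polynomial time detector.

Run this detector on the input (x,0), answering according to (x,0). By Lemma 2.1, it queries a point at which the concepts of (x,0) and (x,1) differ. Every such point begins with a solution w. Hence Q can be solved in polynomial time. □

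Since P = PP implies TFNP = FP, Theorems 4.1 and 4.4 give the following.

**Corollary 4.5** *Unless TFNP = FP, neither of the following properties implies the other: polynomial time detectability, and polynomial time learnability from membership queries and SCEX.*

## 5 Concluding remarks

For sums of monotone terms, we determined the cost of learning without the answer *yes* when 4 ≤ k ≤ n and when k has the order of an integer power of n. Between these powers there is a gap. For k = n^(3/2), for instance, our bounds are Ω(n^(15/4)) and O(n⁴). The exact joint dependence on k and Δ is also open.

The class #MDNF is hard to learn because its promise is hard to check. It would be interesting to find an equally natural class that is efficient in the sense of Section 4.2 and is detectable but not learnable.

## References

[1] Abbe, E., A. Shpilka and A. Wigderson : Reed–Muller codes for random erasures and errors, *IEEE Transactions on Information Theory, 61* (2015).

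[2] Angluin, D. : Queries and concept learning, *Machine Learning, 2* (1988).

[3] Balbach, F. J. : Teaching classes with high teaching dimension using few examples, *Proceedings of COLT* (2005).

[4] Beimel, A., F. Bergadano, N. H. Bshouty, E. Kushilevitz and S. Varricchio : Learning functions represented as multiplicity automata, *Journal of the ACM, 47* (2000).

[5] Clausen, M., A. Dress, J. Grabmeier and M. Karpinski : On zero-testing and interpolation of k-sparse multivariate polynomials over finite fields, *Theoretical Computer Science, 84* (1991).

[6] Goldman, S. A. and M. J. Kearns : On the complexity of teaching, *Journal of Computer and System Sciences, 50* (1995).

[7] Fenner, S., L. Fortnow, A. Naik and J. Rogers : Inverting onto functions, *Information and Computation, 186* (2003).

[8] Lee, H. K., R. A. Servedio and A. Wan : DNF are teachable in the average case, *Machine Learning, 69* (2007).

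[9] Megiddo, N. and C. H. Papadimitriou : On total functions, existence theorems and computational complexity, *Theoretical Computer Science, 81* (1991).

[10] Mirandola, D. and G. Zémor : Critical pairs for the product Singleton bound, *IEEE Transactions on Information Theory, 61* (2015). Numbering as in arXiv:1501.06419.

[11] Rivest, R. L. and R. E. Schapire : Inference of finite automata using homing sequences, *Information and Computation, 103* (1993).

[12] Roth, R. M. and G. M. Benedek : Interpolation and approximation of sparse multivariate polynomials over GF(2), *SIAM Journal on Computing, 20* (1991).

[13] Schapire, R. E. and L. M. Sellie : Learning sparse multivariate polynomials over a field with queries and counterexamples, *Proceedings of COLT* (1993), pp.17-26.

[14] Schützenberger, M. P. : On the definition of a family of automata, *Information and Control, 4* (1961).

[15] Tani, S. : On the role of equivalence queries in learning via queries, *RIMS Kôkyûroku, 754* (1991), pp.25-34.

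[16] Toda, S. : PP is as hard as the polynomial-time hierarchy, *SIAM Journal on Computing, 20* (1991).

[17] Valiant, L. G. : The complexity of enumeration and reliability problems, *SIAM Journal on Computing, 8* (1979).

[18] Vasilevskii, M. P. : Failure diagnosis of automata, *Cybernetics, 9* (1973).
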